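# The Continuous Z-eigenvalue Functions of Symmetric Tensors and their Number

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The largest Z-eigenvalue of a real symmetric tensor of even order $m$ and dimension $n$ depends continuously on the tensor. We ask how many continuous functions select a Z-eigenvalue of every such tensor. For matrices there are exactly $n$. We show that the number $N(m,n)$ is always finite and that all these functions satisfy Weyl's inequalities. We also classify them in terms of chambers of real hypersurfaces. The main result is that, for each fixed even $m\ge4$,
$$N(m,n)=2^{2^{\Theta(n^{m+1})}}\qquad(n\to\infty).$$
In contrast, $N(m,2)=2$ and $N(4,3)=N(6,3)=3$. The Courant–Fischer identity holds for all tensors of a given format exactly when $m=2$, $n=2$ or $(m,n)=(4,3)$. Finally, for the characteristic tensor of a connected even-uniform hypergraph, every continuous function extending the second matrix eigenvalue returns the second largest Z-eigenvalue.

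**KEY WORDS:** Symmetric Tensor; Z-eigenvalue; Continuous Selection; Minimax Principle; Polynomial Threshold Function; Characteristic Tensor

## 1. INTRODUCTION

Let $m\ge2$ be even, let $n\ge2$, and let $S(m,n)$ be the space of real symmetric tensors of order $m$ and dimension $n$. A real number $\lambda$ is a Z-eigenvalue of $\mathcal A\in S(m,n)$ if
$$\mathcal Ax^{m-1}=\lambda x,\qquad \|x\|=1$$
for some $x\in\mathbb R^n$ [16, 18]. Equivalently, $\lambda$ is a critical value of the form $\mathcal Ax^m$ on the unit sphere.

Li, Qi and Yu [15] proved that the maximum Z-eigenvalue function $\lambda_1^Z$ is continuous, convex and semismooth. They also bounded the bipartition width of a hypergraph through the second largest Z-eigenvalue $\lambda_2^Z$ of its characteristic tensor. The function $\lambda_2^Z$ is not continuous. For $m\ge4$ it jumps at the characteristic tensor of every connected hypergraph (Theorem 6.1). This raises the question of this paper: *which Z-eigenvalues can be chosen continuously in the tensor, and in how many ways?*

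Earlier work counts the eigenvalues of one tensor [7], or constructs particular eigenvalues by minimax methods. Chang, Pearson and Zhang [8] obtained $n$ of them in this way. For the $p$-Laplacian, several minimax sequences have been introduced and compared [9, 10]. Continuous selections of critical values also occur in symplectic topology, as action selectors [1]. We know of no classification or count of all continuous selections of a tensor eigenvalue.

Let $N(m,n)$ be the number of such selections. Our main result, Theorem 5.1, is that $\log\log N(m,n)$ has exact order $n^{m+1}$ for each fixed even $m\ge4$. The upper bound comes from a classification of the selections. The lower bound encodes polynomial threshold functions in the fundamental groups of superlevel sets.

We also prove that $N(m,n)=n$ when $m=2$, $n=2$, or $(m,n)\in\{(4,3),(6,3)\}$. On the other hand, $N(m,n)>n$ when $m\ge4,\ n\ge5$ and when $m\ge6,\ n\ge4$. We do not decide whether $N(m,n)=n$ in the remaining formats, namely $(4,4)$ and $(m,3)$ with $m\ge8$.

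Section 2 collects notation and quoted results. Section 3 gives the analytic properties and the classification. Section 4 treats small formats, and Section 5 proves the main theorem. Section 6 applies the results to hypergraphs, and Section 7 lists open questions.

## 2. PRELIMINARIES

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$. A tensor is identified with its form, and with the restriction of that form to $\mathbb S$. Thus $\mathcal A\le\mathcal B$ means that $\mathcal Ax^m\le\mathcal Bx^m$ for all $x$. The largest and smallest Z-eigenvalues are
$$\lambda_1^Z(\mathcal A)=\max_{\mathbb S}\mathcal Ax^m,\qquad \lambda_{\min}^Z(\mathcal A)=\min_{\mathbb S}\mathcal Ax^m .$$

Let $\mathcal I$ be the tensor of $\|x\|^m$. For a symmetric matrix $M$, let $\mathcal A_M$ be the tensor of $(x^TMx)\|x\|^{m-2}$. Its Z-eigenvalues are the eigenvalues $\mu_1(M)\ge\dots\ge\mu_n(M)$ of $M$. For $1\le k\le n$, put
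$$\underline\lambda_k(\mathcal A)=\max_{\dim V=k}\ \min_{x\in V\cap\mathbb S}\mathcal Ax^m,\qquad
\overline\lambda_k(\mathcal A)=\min_{\dim V=n-k+1}\ \max_{x\in V\cap\mathbb S}\mathcal Ax^m,$$
where $V$ runs over linear subspaces. Both functions are continuous.

**Definition 2.1**
A *continuous Z-eigenvalue function* is a continuous map $\lambda:S(m,n)\to\mathbb R$ such that $\lambda(\mathcal A)$ is a Z-eigenvalue of $\mathcal A$ for every $\mathcal A$. The number of these maps is $N(m,n)$.

The pointwise maximum and minimum of two such functions are again such functions.

A tensor is *regular* if $0$ is not one of its Z-eigenvalues, that is, if its projective hypersurface has no real singular point. The regular tensors form an open set, whose connected components we call *chambers*.

A continuous map between spaces with involutions is *odd* if it commutes with the involutions. Symmetric subsets of $\mathbb S$ carry the involution $x\mapsto-x$.

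**Lemma 2.1** (cf. [5, Chapters 2 and 9])

(i) A polynomial has finitely many critical values on $\mathbb S$.

(ii) Let $\Gamma\subset\mathbb R^D\times\mathbb R$ be semialgebraic with finite fibres over $\mathbb R^D$. Then $\mathbb R^D$ has a finite partition into connected semialgebraic cells, over each of which $\Gamma$ is a finite union of disjoint graphs of continuous semialgebraic functions.

(iii) A semialgebraic family of nonempty sets parametrized by an interval has a section that is $C^1$ outside a finite set.

(iv) Every closed symmetric semialgebraic set $Z\subset\mathbb S$ has a symmetric neighbourhood with an odd retraction onto $Z$.

For (iv), triangulate $\mathbb{RP}^{n-1}$ compatibly with the image of $Z$, and lift a neighbourhood deformation retraction.

**Lemma 2.2** (Warren [19])
The complement of the zero set of a real polynomial of degree $d\ge1$ on $\mathbb R^D$ has at most $6(2d)^D$ components.

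**Lemma 2.3** (Baldi and Vershynin [2, Corollary 1.2])
Let $T(k,d)$ be the number of sets $\{v\in\{\pm1\}^k:P(v)>0\}$, where $P$ has degree at most $d$ and no zero on $\{\pm1\}^k$. For fixed $d$, we have $\log_2T(k,d)\sim k^{d+1}/d!$ as $k\to\infty$.

In the next lemma, *nonsingular* refers to the complex curve. Two nonsingular real curves are *rigidly isotopic* if they are joined by a path of such curves. A curve is *dividing* if its real points disconnect its complex points.

**Lemma 2.4**

(i) (Zeuthen [20]) Every nonsingular real plane quartic has a real bitangent.

(ii) (Nikulin [17]; see [14, Section 1]) The real part of a nonsingular real plane sextic is one of the following:

- a union of $j\le10$ non-nested ovals;
- a nest of three ovals;
- a curve with exactly one nonempty oval, which contains only empty ovals.

The first two kinds are determined up to rigid isotopy by their topology, except for $j=9$. In that case there is one dividing class and one non-dividing class.

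(iii) (Itenberg [13]) Every empty oval of a nonsingular real sextic can be contracted. That is, a path of nonsingular sextics leads to a sextic whose only singularity is an isolated real node replacing that oval.

## 3. THE CONTINUOUS Z-EIGENVALUE FUNCTIONS

Continuity alone forces much of the behaviour familiar from matrices.

**Theorem 3.1**
Let $\lambda$ be a continuous Z-eigenvalue function on $S(m,n)$.

(i) The function $\lambda$ is semialgebraic.

(ii) For all $\mathcal A$ and $\mathcal B$,
$$\lambda_{\min}^Z(\mathcal B)\le\lambda(\mathcal A+\mathcal B)-\lambda(\mathcal A)\le\lambda_1^Z(\mathcal B).\tag{3.1}$$
In particular, $\lambda$ is monotone and Lipschitz, and $\lambda(\mathcal A+t\mathcal I)=\lambda(\mathcal A)+t$.

(iii) There is a unique $k$, called the *level* of $\lambda$, such that $\lambda(\mathcal A_M)=\mu_k(M)$ for all $M$. Moreover,
$$\underline\lambda_k\le\lambda\le\overline\lambda_k.\tag{3.2}$$

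(iv) The only such function of level $1$ is $\lambda_1^Z$, and the only one of level $n$ is $\lambda_{\min}^Z$. The function $\lambda$ is convex if and only if $\lambda=\lambda_1^Z$.

*Proof*

[Proof of (i)] Apply Lemma 2.1(i) and (ii) to the set of pairs $(\mathcal A,t)$ in which $t$ is a Z-eigenvalue of $\mathcal A$. Each cell is connected, so over it the graph of $\lambda$ is one of the finitely many disjoint graphs.

[Proof of (ii)] Put $\varphi(t)=\lambda(\mathcal A+t\mathcal B)$. By (i) and Lemma 2.1(iii), we can choose unit eigenvectors $u(t)$ for $\varphi(t)$ that are $C^1$ outside a finite set. Differentiating $\varphi(t)=(\mathcal A+t\mathcal B)u(t)^m$ gives
$$\varphi'(t)=\mathcal Bu(t)^m+m\,\varphi(t)\,u(t)^Tu'(t)=\mathcal Bu(t)^m .$$
Since $\varphi$ is continuous, integration over $[0,1]$ yields (3.1).

[Proof of (iii)] The symmetric matrices with simple spectrum are dense. They also form a connected set, being the continuous image of $SO(n)\times\{\mu_1>\dots>\mu_n\}$. Hence $\lambda(\mathcal A_M)=\mu_k(M)$ for one $k$ and all $M$.

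Suppose that $\dim V=k$ and $\mathcal Ax^m>t$ on $V\cap\mathbb S$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $M=tI-R\Pi$. By compactness, $\mathcal A\ge\mathcal A_M$ for large $R$. Therefore $\lambda(\mathcal A)\ge\mu_k(M)=t$, which proves the lower bound in (3.2). The upper bound follows in the same way, with $\dim V=n-k+1$ and $M=tI+R\Pi$.

[Proof of (iv)] The two bounds in (3.2) coincide for $k=1$ and for $k=n$. The function $\lambda_1^Z$ is convex [15, Theorem 3.1]. If $k\ge2$, then $\lambda$ vanishes at each $\mathcal A_{e_ie_i^T}$ and equals $1/n$ at their average, so it is not convex. □

**Remark 3.1**
Locally Lipschitz semialgebraic functions are semismooth [6]. Hence every continuous Z-eigenvalue function is semismooth.

Call a union $U$ of chambers *upper* if $\mathcal I\in U$, $-\mathcal I\notin U$, and every regular tensor $\mathcal B$ with $\mathcal B\ge\mathcal A$ for some $\mathcal A\in U$ belongs to $U$.

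**Theorem 3.2**
The map $\lambda\mapsto U_\lambda=\{\mathcal A\text{ regular}:\lambda(\mathcal A)>0\}$ is a bijection from the continuous Z-eigenvalue functions onto the upper unions of chambers. Its inverse is given by
$$\lambda_U(\mathcal A)=\sup\{t:\mathcal A-t\mathcal I\in U\}.\tag{3.3}$$
Consequently, with $D=\binom{n+m-1}{m}$,
$$\log_2N(m,n)\le6\big(2n(m-1)^{n-1}\big)^D.\tag{3.4}$$

*Proof*
The function $\lambda$ does not vanish at regular tensors, so it has constant sign on each chamber. By (3.1), $U_\lambda$ is upper. All but finitely many shifts $\mathcal A-t\mathcal I$ are regular, so (3.3) recovers $\lambda$ from $U_\lambda$.

Conversely, let $U$ be upper. The positive definite tensors form a convex set of regular tensors containing $\mathcal I$, so they lie in $U$. Likewise, the negative definite tensors lie outside $U$. Thus $c=\lambda_U(\mathcal A)$ is finite.

A regular shift $\mathcal A-t\mathcal I$ lies in $U$ if $t<c$, and outside $U$ if $t>c$. If $\mathcal A-c\mathcal I$ were regular, all nearby shifts would lie in one chamber, a contradiction. So $c$ is a Z-eigenvalue of $\mathcal A$, and $U_{\lambda_U}=U$.

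If $\mathcal A\le\mathcal B$, then $\mathcal B-t\mathcal I\in U$ for all but finitely many $t<c$. So $\lambda_U$ is monotone. It also commutes with shifts by $t\mathcal I$, and is therefore Lipschitz.

Finally, the discriminant is a polynomial of degree $n(m-1)^{n-1}$ on $S(m,n)\cong\mathbb R^D$ that vanishes at all nonregular tensors [11]. Every chamber contains a component of the complement of its zero set. So Lemma 2.2 bounds the number of chambers, and (3.4) follows. □

Our examples come from the classical minimax principle. Let $X$ be a compact space with an involution that admits an odd map into $\mathbb S$. For an even continuous function $f$ on $\mathbb S$, put
$$\lambda_X(f)=\sup_{\phi:X\to\mathbb S\text{ odd}}\ \min_{x\in X}f(\phi(x)).$$
This functional is $1$-Lipschitz in the supremum norm.

**Lemma 3.1**

(i) The restriction of $\lambda_X$ to $S(m,n)$ is a continuous Z-eigenvalue function.

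(ii) Suppose that $f\le0$ has a semialgebraic zero set $Z\subset\mathbb S$. Then $\lambda_X(f)=0$ if there is an odd map $X\to Z$, and $\lambda_X(f)<0$ otherwise.

*Proof*
Let $f$ be a form, and suppose that $c=\lambda_X(f)$ is not a critical value. The gradient flow of $f$ on $\mathbb S$ is odd. For some $\epsilon>0$, it carries $\{f\ge c-\epsilon\}$ into $\{f\ge c+\epsilon\}$ in finite time. This contradicts the definition of $c$ and proves (i).

For (ii), note that for small $\epsilon$ the set $\{f\ge-\epsilon\}$ lies in the neighbourhood given by Lemma 2.1(iv). □

Write $\sigma_k=\lambda_{S^{k-1}}$ for $1\le k\le n$. This is the minimax over odd images of spheres used in [10]. Clearly $\sigma_k\ge\underline\lambda_k$. By the Borsuk–Ulam theorem, every odd image of $S^{k-1}$ meets every subspace of codimension $k-1$, so $\sigma_k\le\overline\lambda_k$. Hence $\sigma_k$ has level $k$, and $N(m,n)\ge n$.

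## 4. SMALL ORDERS AND DIMENSIONS

We repeatedly use the following observation. If a real projective variety is defined by forms $p_i$ of degree at most $m/2$, then it is the zero set of the nonnegative form
$$g=\sum_ip_i^2\,\|x\|^{m-2\deg p_i}\in S(m,n).\tag{4.1}$$

### The Courant–Fischer Identity

**Theorem 4.1**
The identity $\underline\lambda_k=\overline\lambda_k$ holds on $S(m,n)$ for all $k$ if and only if $m=2$, $n=2$ or $(m,n)=(4,3)$. In these cases $N(m,n)=n$, and the common values are the continuous Z-eigenvalue functions.

*Proof*
The case $m=2$ is the Courant–Fischer theorem, and the identity always holds for $k=1$ and $k=n$. So it remains to prove it for $(m,n,k)=(4,3,2)$.

We know that $\underline\lambda_2\le\sigma_2\le\overline\lambda_2$. Suppose that $\underline\lambda_2<\overline\lambda_2$ at some tensor. After a shift and a small perturbation, we obtain a nonsingular quartic $f$ with $\underline\lambda_2(f)<0<\overline\lambda_2(f)$. Then $f$ takes both signs on every real projective line. But on a real bitangent, $f$ is plus or minus the square of a real quadratic form. This contradicts Lemma 2.4(i).

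The last assertion of the theorem now follows from (3.2).

In every other format, either $m\ge6$ and $n\ge3$, or $m\ge4$ and $n\ge4$. In the first case take a nonsingular real plane cubic. In the second take a real twisted cubic, which is defined by quadrics and linear forms. Let $g$ be the form (4.1) for this curve. The curve contains no line, so $\underline\lambda_2(-g)<0$. It has odd degree, so it meets every real hyperplane in a real point, and $\overline\lambda_2(-g)=0$. □

These are exactly the formats in which every nonnegative form is a sum of squares [12].

### Tensors of Dimension Three

Multiplication by $\|x\|^2$ embeds $S(m,n)$ in $S(m+2,n)$ and preserves Z-eigenvalues. So continuous Z-eigenvalue functions of higher order restrict to lower order.

**Theorem 4.2**

(i) $N(6,3)=3$.

(ii) Let $m$ be even. If a continuous Z-eigenvalue function on $S(m,3)$ extends to one on $S(m',3)$ for every even $m'\ge m$, then it is $\sigma_1$, $\sigma_2$ or $\sigma_3$.

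*Proof*
By Theorem 3.1(iv), we need only consider a function $\lambda$ of level $2$. For a regular ternary form $f$, exactly one component of $\mathbb{RP}^2\setminus\{f=0\}$ is nonorientable. Call $f$ *positive outside* if it is positive on that component. This property is constant on chambers.

We show in each case that $\lambda(f)>0$ whenever $f$ is positive outside. Applying this to the level $2$ function $f\mapsto-\lambda(-f)$ shows that $\lambda(f)<0$ for all other regular $f$. So $U_\lambda$ is determined, and Theorem 3.2 gives $\lambda=\sigma_2$.

Note that if the curve of $f$ misses a real line, then $f>0$ on that line. By (3.2), $\lambda$ is then positive on the whole chamber of $f$.

[Proof of (i)] We may assume that $f$ is nonsingular. We first check that each class of the first two kinds in Lemma 2.4(ii) contains a curve missing a line. For the nest, perturb three concentric circles.

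For non-nested ovals, use Robinson's sextic. It is nonnegative, is not a sum of squares, and has ten isolated real nodes [14, Section 2]. It is irreducible over $\mathbb C$, since otherwise it would be a sum of squares by [12]. By Brusotti's theorem [4], its nodes can be smoothed independently. This gives $j$ small ovals for every $j\le10$. These curves are non-dividing, because an irreducible complex curve stays connected when its nodes are removed.

The dividing class with nine ovals contains $c_1^2+c_2^2-\delta\|x\|^6$, where the cubics $c_1,c_2$ meet in nine real points and $\delta>0$ is small. Here the nine ovals separate the two halves coming from $c_1\pm ic_2=0$. All these curves with non-nested ovals lie near a finite set, and so miss a line.

For the third kind, we use induction on the number of ovals. The form $f$ is positive inside each inner oval. Contract one of them along a path $f_t$, $0\le t\le1$, using Lemma 2.4(iii). Then $f_1\le0$ near the node. For small $\delta>0$, the form $f_1-\delta\mathcal I$ is regular, is positive outside, and has one oval fewer. Therefore
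$$\lambda(f_1)=\lambda(f_1-\delta\mathcal I)+\delta>0 .$$
By continuity, $\lambda(f_t)>0$ for $t<1$ close to $1$. These forms lie in the chamber of $f$.

[Proof of (ii)] The form $f$ is positive on a smoothly embedded one-sided circle $J$. There is a smooth isotopy $\psi_t$ of $\mathbb{RP}^2$ such that $\psi_0$ is the identity and $\psi_1$ maps a line onto $J$. Each function $f\circ\psi_t$ has $0$ as a regular value, and $f\circ\psi_1$ is positive on a line.

Choose a fine partition of $[0,1]$. At its points, approximate these functions in $C^1$ by forms of one large even degree $m'$, keeping $f$ itself at $t=0$. Linear interpolation gives a path of regular tensors in $S(m',3)$ from $f$ to a form that is positive on a line. The extension of $\lambda$ to $S(m',3)$ has level $2$, so it is positive at $f$. □

### Additional Functions in Higher Dimensions

**Theorem 4.3**
We have $N(m,n)>n$ if $m\ge4,\ n\ge5$ or $m\ge6,\ n\ge4$. For each fixed $n\ge4$, $N(m,n)\to\infty$ as $m\to\infty$.

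*Proof*
For a closed connected surface $Y\subset\mathbb{RP}^{n-1}$, let $\tilde Y\subset\mathbb S$ be its preimage. Let $w\in H^1(Y;\mathbb Z_2)$ be the class of this double cover. An odd map descends to a map of the quotients that preserves these classes.

Suppose that $w^2\neq0$ and that $Y$ is not homeomorphic to $\mathbb{RP}^2$. There is no odd map $\tilde Y\to S^1$, because $w^2\ne0$. There is no odd map $S^2\to\tilde Y$ either. Indeed, $\pi_1(Y)$ is torsion-free, so every map $\mathbb{RP}^2\to Y$ pulls $w$ back to $0$.

For $m\ge6$ and $n\ge4$, let $Y$ be a cubic surface with 27 real lines, which is a connected sum of seven projective planes. For $m\ge4$ and $n\ge5$, let $Y$ be the cubic scroll
$$\operatorname{rank}\begin{pmatrix}x_1&x_3&x_4\\x_2&x_4&x_5\end{pmatrix}\le1,$$
which is a circle bundle over a circle. In both cases the remaining coordinates are set to zero. Both surfaces have odd degree, so $w^2\ne0$.

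Let $g$ be the form (4.1) for $Y$, and let $f=-(x_3^2+\dots+x_n^2)\|x\|^{m-2}$. Lemma 3.1(ii) gives
$$\sigma_k(-g)<0=\lambda_{\tilde Y}(-g)\quad(k\ge3),\qquad \lambda_{\tilde Y}(f)<0=\sigma_k(f)\quad(k\le2).$$
So $\lambda_{\tilde Y}$ differs from every $\sigma_k$, and $N(m,n)>n$.

For the second assertion, let $Y_j\subset\mathbb{RP}^3$ be a semialgebraic surface obtained by adding $j$ handles to a plane. Then $w^2\neq0$ on $Y_j$. An odd map $\tilde Y_i\to\tilde Y_j$ descends to a map of nonzero degree mod $2$. Such a map is injective on mod $2$ cohomology, so $i\ge j$.

Thus, for $i<j$, the functionals $\lambda_{\tilde Y_i}$ and $\lambda_{\tilde Y_j}$ differ at $-\operatorname{dist}(\cdot,\tilde Y_j)$. By the Stone–Weierstrass theorem, any finite number of them are pairwise distinct on $S(m,n)$ for all large even $m$. □

## 5. THE NUMBER OF CONTINUOUS Z-EIGENVALUE FUNCTIONS

**Theorem 5.1**
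For each fixed even $m\ge4$,
$$\frac{10^{-(m+1)}}{m!}\le\liminf_{n\to\infty}\frac{\log_2\log_2N(m,n)}{n^{m+1}}\le\limsup_{n\to\infty}\frac{\log_2\log_2N(m,n)}{n^{m+1}}\le\frac{\log_2(m-1)}{m!}.$$

For the lower bound, we construct one system of quadrics in $O(k)$ variables whose zero set has $2^k$ pieces, with no odd map from one piece to another. A form of degree $m$ can then raise the pieces indexed by any polynomial threshold set and lower the others.

### Incomparable Test Spaces

For an odd integer $q\ge3$, define $p_q:\mathbb C\to\mathbb C$ by $p_q(r\zeta)=r\zeta^q$, where $r\ge0$ and $|\zeta|=1$. This map is continuous and odd. Let $X_q$ be the set of unit vectors $a\in\mathbb C^4$ such that
$$a_1a_3=a_2a_4=0,\qquad p_q(a_1)\bar a_2,\ \ a_2\bar a_3,\ \ a_3\bar a_4,\ \ a_4\bar a_1\in[0,\infty).$$
Give it the involution $a\mapsto-a$.

**Lemma 5.1**
The space $X_q$ is connected. If there is an odd map $X_q\to X_{q'}$, then $q$ is a power of $q'$.

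*Proof*
The space $X_q$ is the union of the four sets of points
$$(\zeta\cos\theta,\zeta^q\sin\theta,0,0),\quad(0,\zeta\cos\theta,\zeta\sin\theta,0),\quad(0,0,\zeta\cos\theta,\zeta\sin\theta),\quad(\zeta\sin\theta,0,0,\zeta\cos\theta),$$
where $|\zeta|=1$ and $0\le\theta\le\pi/2$. The first is the mapping cylinder of $\zeta\mapsto\zeta^q$, and the other three are cylinders. So $X_q$ is the mapping torus of this map, and is connected.

The involution acts by $\zeta\mapsto-\zeta$. In the coordinate $\zeta^2$, the quotient is again the mapping torus of a circle map of degree $q$. Its fundamental group is the Baumslag–Solitar group [3]
$$G_q=\langle s,t\mid tst^{-1}=s^q\rangle ,$$
where the fibre loop $s$ does not lift to a closed loop in $X_q$. We use the standard identification of $G_q$ with the group of affine maps $\tau\mapsto q^i\tau+r$, where $i\in\mathbb Z$ and $r\in\mathbb Z[1/q]$.

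An odd map induces a homomorphism $G_q\to G_{q'}$. Let $s'$ and $t'$ be the images of $s$ and $t$. The loop $s'$ does not lift to a closed loop, so $s'\ne1$. The relation $t's't'^{-1}=s'^q$ shows that the slope of $s'$ equals its own $q$th power, and so is $1$. Thus $s'$ is a nonzero translation. The same relation then shows that the slope of $t'$ is $q$. Hence $q$ is a power of $q'$. □

For $k\ge1$ and $v\in\{\pm1\}^k$, put
$$q(v)=3\cdot2^k+\sum_{j=1}^kv_j2^{k-j}.$$
These are distinct odd integers between $2^{k+1}$ and $2^{k+2}$, so none is a power of another. By Lemma 5.1,
$$\text{an odd map }X_{q(v)}\to X_{q(v')}\text{ exists only if }v=v'.\tag{5.1}$$

### Realization by Quadrics

**Lemma 5.2**
Let $m\ge4$ be even, $k\ge1$ and $n\ge10k+18$. There is a nonnegative $g\in S(m,n)$ whose zero set in $\mathbb S$ is a disjoint union of closed symmetric semialgebraic sets $Z_v$, $v\in\{\pm1\}^k$, with the following properties.

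(i) There are odd maps $Z_v\to X_{q(v)}$ and $X_{q(v)}\to Z_v$.

(ii) For every polynomial $P$ of degree at most $m$ in $k$ variables, there is $h_P\in S(m,n)$ that has the sign of $P(v)$ throughout $Z_v$, for every $v$.

*Proof*
Write the points of $\mathbb R^n$ as $x=(a,u,y_1,\dots,y_k,z_0,\dots,z_k,\xi)$, where
$$a,u,y_j\in\mathbb C^4,\qquad z_j\in\mathbb C,\qquad\xi\in\mathbb R^{n-10k-18}.$$
Put $b_j=\operatorname{Re}a_1+i\operatorname{Im}(y_j)_1$ and $a_5=a_1$. Consider the equations
$$y_jy_j^T=aa^T\quad(1\le j\le k),\tag{5.2}$$
$$|z_j|^2=|a_1|^2\quad(0\le j\le k),\qquad z_0\bar a_1=a_1^2,\qquad z_j\bar b_j=z_{j-1}^2\quad(1\le j\le k),\tag{5.3}$$
$$a_1a_3=a_2a_4=0,\qquad z_k\bar a_2=|u_1|^2,\qquad a_l\bar a_{l+1}=|u_l|^2\quad(l=2,3,4),\qquad\|\xi\|^2=0.\tag{5.4}$$
There is no complex conjugation in (5.2). The real and imaginary parts of these equations are homogeneous quadratic equations in $x$. Let $g$ be the corresponding form (4.1), and let $Z$ be its zero set in $\mathbb S$.

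If $a=0$, the equations force $x=0$. So $a\ne0$ on $Z$. By (5.2), at each point of $Z$ we have $y_j=v_ja$ for a unique $v\in\{\pm1\}^k$. This splits $Z$ into closed symmetric semialgebraic sets $Z_v$.

[Proof of (i)] On $Z_v$, write $a_1=r\zeta$. Then $b_j=r\zeta^{v_j}$, and (5.3) is equivalent to
$$z_j=r\zeta^{e_j},\qquad\text{where }e_0=3\text{ and }e_j=2e_{j-1}+v_j .$$
This includes the case $r=0$. Since $e_k=q(v)$, we have $z_k=p_{q(v)}(a_1)$. By (5.4), $x\mapsto a/\|a\|$ is an odd map $Z_v\to X_{q(v)}$.

Conversely, for $a\in X_{q(v)}$ put
$$y_j=v_ja,\qquad z_j=p_{e_j}(a_1),\qquad u_l=a_l\big(|a_{l+1}|/|a_l|\big)^{1/2},\qquad\xi=0,$$
with $u_l=0$ when $a_l=0$. Since $|u_l|^2=|a_l||a_{l+1}|$, these functions are continuous and satisfy (5.2)–(5.4). They are odd because each $e_j$ is odd. Normalizing $x$ gives an odd map $X_{q(v)}\to Z_v$.

[Proof of (ii)] Put $v_0=1$ and $y_0=a$. Write each monomial of $P$ as $v_{j_1}\cdots v_{j_m}$ with $0\le j_l\le k$, and replace it by
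$$\langle y_{j_1},y_{j_2}\rangle\cdots\langle y_{j_{m-1}},y_{j_m}\rangle ,$$
where $\langle\cdot,\cdot\rangle$ is the real inner product. The resulting form $h_P$ equals $P(v)\|a\|^m$ on $Z_v$. □

### Counting the Functions

*Proof of Theorem 5.1*
The upper bound follows from (3.4), since $D\sim n^m/m!$.

For the lower bound, let $k=\lfloor(n-18)/10\rfloor$, and write $\lambda_v=\lambda_{X_{q(v)}}$. By Lemmas 3.1 and 5.2, each $\lambda_v$ is a continuous Z-eigenvalue function on $S(m,n)$.

Let $W=\{v:P(v)>0\}$ be one of the nonempty sets counted by $T(k,m)$, and put $Z_W=\bigcup_{v\in W}Z_v$. As $R\to\infty$, the compact sets $\{x\in\mathbb S:h_P(x)-Rg(x)\ge0\}$ decrease to $Z_W$. By Lemma 2.1(iv), we can fix $R$ so large that this set has an odd map to $Z_W$. Put $f_W=h_P-Rg$. We claim that
$$\lambda_v(f_W)>0\iff v\in W.\tag{5.5}$$

If $v\in W$, then $f_W>0$ on $Z_v$. The odd map $X_{q(v)}\to Z_v$ shows that $\lambda_v(f_W)>0$.

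Conversely, suppose that $\lambda_v(f_W)>0$. Then $X_{q(v)}$ has an odd map into $\{f_W>0\}$, and hence into $Z_W$. As $X_{q(v)}$ is connected, the image lies in a single $Z_{v'}$ with $v'\in W$. Composing with $Z_{v'}\to X_{q(v')}$ and using (5.1), we get $v=v'$. This proves (5.5).

By the pigeonhole principle, there is a family $\mathcal F$ of at least $(T(k,m)-1)/2^k$ such sets $W$, all of the same size. No member of $\mathcal F$ contains another. For each nonempty $\mathcal G\subseteq\mathcal F$, define the continuous Z-eigenvalue function
$$\lambda_{\mathcal G}=\max_{W'\in\mathcal G}\ \min_{v\in W'}\lambda_v .$$
Let $W\in\mathcal F$. By (5.5), $\lambda_{\mathcal G}(f_W)>0$ if and only if some $W'\in\mathcal G$ is contained in $W$. This happens if and only if $W\in\mathcal G$. So the functions $\lambda_{\mathcal G}$ are pairwise distinct, and
$$N(m,n)\ge2^{(T(k,m)-1)/2^k}-1 .$$
Since $k\sim n/10$, Lemma 2.3 gives the lower bound. □

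## 6. APPLICATION TO SPECTRAL HYPERGRAPH THEORY

Let $G$ be an $m$-uniform hypergraph on $n$ vertices. Its characteristic tensor [15] is given by
$$\mathcal Cx^m=-\sum(x_i-x_j)^m ,$$
where the sum runs over the pairs $i<j$ that lie in a common hyperedge. As in [15], $\lambda_2^Z$ denotes the largest Z-eigenvalue smaller than $\lambda_1^Z$.

**Theorem 6.1**
Let $m$ be even, and suppose that $G$ has $c<n$ connected components.

(i) Every continuous Z-eigenvalue function of level at most $c$ vanishes at $\mathcal C$. Every one of level $c+1$ takes the value $\lambda_2^Z(\mathcal C)$ there.

(ii) If $c=1$ and $m\ge4$, then $\lambda_2^Z$ is discontinuous at $\mathcal C$.

*Proof*
Let $K$ be the span of the indicator vectors of the components. Then $\mathcal C\le0$, and $\mathcal C(x+y)^m=\mathcal Cx^m$ for $y\in K$. By [15, Proposition 5.1], $\lambda_2^Z(\mathcal C)<0$ is the maximum of $\mathcal Cx^m$ on $K^\perp\cap\mathbb S$. Let $u$ be a maximizer.

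[Proof of (i)] For $k\le c$, subspaces of $K$ give $\underline\lambda_k(\mathcal C)=0$, while $\overline\lambda_k(\mathcal C)\le0$. The subspace $K+\mathbb Ru$ gives $\underline\lambda_{c+1}(\mathcal C)\ge\lambda_2^Z(\mathcal C)$. The subspace $K^\perp$ gives $\overline\lambda_{c+1}(\mathcal C)\le\lambda_2^Z(\mathcal C)$. Now apply (3.2).

[Proof of (ii)] Let $e$ be a unit vector spanning $K$, and let $M=I-ee^T$. For $\epsilon>0$, the vector $e$ is an eigenvector of $\mathcal C+\epsilon\mathcal A_M$ with eigenvalue $0$. At $e\cos\theta+u\sin\theta$, this tensor takes the value
$$\lambda_2^Z(\mathcal C)\sin^m\theta+\epsilon\sin^2\theta ,$$
which is positive for small $\theta\ne0$. Hence $\lambda_2^Z(\mathcal C+\epsilon\mathcal A_M)\ge0$ for every $\epsilon>0$, whereas $\lambda_2^Z(\mathcal C)<0$. □

So, for a connected hypergraph, any level $2$ function may replace $\lambda_2^Z$ in the bipartition width bound [15, Proposition 5.2]. The bound is unchanged, and by (3.1) it becomes stable under perturbations of the tensor.

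## 7. CONCLUSION AND REMARKS

We have classified the continuous Z-eigenvalue functions of even-order symmetric tensors in terms of chambers. For each fixed even order $m\ge4$, we have determined the growth of their number in $n$, up to a constant factor in the second exponent. The following questions remain open.

- Does the quotient in Theorem 5.1 converge, and to what limit? Our two constants do not match.
- Is $N(m,3)=3$ for every even $m\ge8$? By Theorem 4.2(ii), a fourth function could not extend to all higher orders.
- Is $N(4,4)=4$? The Courant–Fischer identity fails in this format, but the case $(6,3)$ shows that this need not produce additional functions.
- How fast does $N(m,n)$ grow in $m$ for fixed $n\ge4$? We have shown only that it tends to infinity and satisfies (3.4).
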